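# Marking Automata, Monadic Datalog with Negation, and MSO on Linked Structures of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

Over trees, finite automata, monadic datalog, and monadic second-order logic (MSO) define the same queries. The usual extensions of this correspondence to bounded treewidth run the automaton or program on a tree decomposition, which has to be supplied, guessed, or computed by stronger means. We remove this requirement for *linked structures*: connected, rooted structures whose binary relations are injective partial functions, and which therefore have bounded degree. For every $k$ and every unary MSO query, we construct a deterministic finite automaton that walks on the structure itself, writes symbols of a finite alphabet on the vertices, visits each vertex a bounded number of times, and computes the query whenever the treewidth is at most $k$. It follows that on linked structures of bounded treewidth, both these automata and confluent monadic datalog programs with negation capture exactly MSO. It also follows that an anonymous port-numbered network of bounded degree and treewidth, with one initiator, can decide any MSO property with a constant number of bits per link. We show that negation cannot be dropped and that, on subgraph-closed classes, neither can the bound on treewidth.

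## 1. INTRODUCTION

Gottlob and Koch [2004] proposed MSO as the measure of expressiveness for languages that select nodes from documents. They showed that monadic datalog meets this measure on trees and can be evaluated in time linear in both the program and the data. These two results have different scopes. The proof of the time bound only needs each binary relation to satisfy a functional dependency in both directions. It applies equally to documents with one-to-one cross-references, to words with matching relations, and to port-numbered networks. The proof of expressiveness needs a tree.

The natural territory for an extension is bounded treewidth, where MSO can still be evaluated in linear time [Courcelle 1990; Bodlaender 1996]. There one would like a device that

(i) defines exactly the MSO queries,

(ii) works on the input as it is, with no decomposition attached,

(iii) is deterministic and finite-state, and

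(iv) does a constant amount of work at each vertex.

On words, Hennie's [1965] bounded-visit machines have all four properties, and they have a counterpart on trees (cf. [Dartois et al. 2026]). On graphs, the obstacle was named by Courcelle [1991]: "It is not clear at all how an automaton should traverse a graph." Raoult [1993] posed the design of graph automata as an open problem.

Earlier approaches give up at least one of the four requirements. The monadic datalog programs of Gottlob et al. [2010] receive a tree decomposition as part of their input. Bojańczyk and Pilipczuk [2016] proved that a decomposition can be defined in the graph by an MSO transduction, but the transduction guesses sets of vertices and edges. The graph automata of Thomas [1991] and Reiter [2015] use nondeterminism and alternation. The linear-time algorithms [Arnborg et al. 1993; Bodlaender 1996] create pointers between distant vertices, and the logarithmic-space algorithm [Elberfeld et al. 2010] stores vertex names. In distributed computing, Grumbach and Wu [2009] evaluate MSO with a constant number of $O(\log n)$-bit messages per link, on networks of bounded degree and bounded tree-length and on planar networks of bounded diameter. Jauregui et al. [2018] cover all networks of bounded treewidth, but optimize the number of rounds and use messages of logarithmic size.

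We show that all four requirements can be met on connected, rooted structures of bounded treewidth that satisfy the functional dependencies above. We call such structures, of whatever treewidth, *linked*. Our results are these.

—On linked structures of treewidth at most $k$, every unary MSO query is computed by a deterministic marking automaton that visits each vertex a bounded number of times. The automaton also detects when the treewidth exceeds $k$.

—On these structures, such automata, confluent monadic datalog programs with negation, and MSO define the same queries. The programs can be evaluated in time $O(|\mathcal P|\cdot|\mathrm{dom}|)$.

—Anonymous port-numbered networks of bounded degree and treewidth, with one initiator, can decide MSO properties and construct MSO-specified solutions with $O(1)$ bits per link and $O(1)$ bits of memory per node. For regular languages on rings, the corresponding bound is classical [Mansour and Zaks 1987].

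—Without negation, monadic datalog falls short of MSO already at treewidth four. On every subgraph-closed class of unbounded treewidth, both the automata and the programs fall short.

The decomposition we use is built from well-linked sets, following Korhonen [2025]. The two new ingredients are a way to *find* it while crossing each edge a bounded number of times, and an online routing rule that *stores* it in the structure with bounded congestion. The stored routes resemble the guidance systems of Bojańczyk and Pilipczuk, whose theorem, unlike ours, allows unbounded degree. Here the routes have to be chosen without guessing, before the rest of the decomposition is known.

Section 2 fixes notation. Section 3 defines the automata and programs and states the main theorem. Section 4 describes the decomposition, Section 5 shows how to find it, and Section 6 shows how to store it and completes the proof. Section 7 contains the negative results, and Section 8 concludes.

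## 2. PRELIMINARIES

A signature $\tau$ consists of finitely many unary symbols, among them "root", and binary symbols $R_1,\dots,R_m$, $m\ge1$. The $\Delta=2m$ relations $R_i$ and $R_i^{-1}$ are called *directions*. The *graph* $G=(V,E)$ of a $\tau$-structure has $V=\mathrm{dom}$ and one undirected edge for each fact $R_i(x,y)$ with $x\ne y$. It may have parallel edges.

DEFINITION 2.1. A finite $\tau$-structure is *linked* if every direction is a partial function, "root" holds at exactly one vertex, and $G$ is connected. $\mathcal L_k$ is the class of linked structures whose graph has treewidth at most $k$. □

As with "leaf" in trees, we assume that for each direction a unary predicate tells where it is undefined. The *type* of a vertex is the set of unary predicates it satisfies.

EXAMPLE 2.2. Unranked trees given by "firstchild" and "nextsibling" are linked. They remain so when one-to-one references are added. A connected graph of bounded degree with a root and a port numbering is linked as well: let $R_{ij}(x,y)$ say that port $i$ of $x$ is joined to port $j$ of $y$. □

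For $X\subseteq V$, let $E(X)$ be the set of edges with both ends in $X$, let $\partial X$ be the set of edges with exactly one end in $X$, and let $\delta(X)=|\partial X|$. We use the standard inequalities
$$\delta(X\cup Y)+\delta(X\cap Y)\le\delta(X)+\delta(Y),\qquad \delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y).$$

PROPOSITION 2.3 [ROBERTSON AND SEYMOUR 1986a; 1986b; LAGERGREN AND ARNBORG 1991].

*(1) Let a graph of treewidth at most $k$ have nonnegative vertex weights of total $w$. Then its vertices can be partitioned into possibly empty sets $A,S,B$ such that $|S|\le k+1$, no edge joins $A$ and $B$, and each of $A,B$ has weight at most $2w/3$.*

*(2) For every wall, each graph of sufficiently large treewidth has a subdivision of that wall as a subgraph.*

*(3) From $k$ one can compute an MSO sentence stating that the treewidth is at most $k$.*

PROPOSITION 2.4 [THATCHER AND WRIGHT 1968; DONER 1970]. *An MSO formula over ranked trees can be effectively translated into a deterministic bottom-up tree automaton that reads trees annotated with values for the free variables.*

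## 3. MARKING AUTOMATA AND MONADIC DATALOG WITH NEGATION

### 3.1 Syntax and Semantics

DEFINITION 3.1. A *marking automaton* has finitely many states and a finite alphabet of marks. It starts at the root in its initial state, with the same initial mark on all vertices. Its state, together with the type and mark of the current vertex, determines

(1) a new mark for this vertex,

(2) whether the vertex is selected, and

(3) either that the automaton halts, or a new state and a direction in which it moves.

The automaton computes the set of vertices selected at some time during its run. It is *bounded* if there is a number $B$ such that, on every linked structure, it visits each vertex at most $B$ times. □

A marking automaton has no vertex names and cannot create edges. For programs we use the nondeterministic semantics of Abiteboul and Vianu [1991], in which rules fire one at a time.

DEFINITION 3.2. A *monadic datalog$^\neg$ program* is a finite set of rules with unary heads, with a distinguished query predicate. The body of a rule with head $p(x)$ consists either of unary literals on $x$, or of one extensional atom $R(x,y)$ or $R(y,x)$ together with unary literals on $x$ and $y$.

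A ground instance of a rule is *applicable* if its body is true for the facts derived so far and its head has not been derived. A *run* adds the head of one applicable instance at a time, until none is left. The program is *confluent* on a class of structures if, on each of them, all runs give the same extension to the query predicate. □

Programs without negation are confluent and have their usual meaning. They include the normal form TMNF of Gottlob and Koch [2004].

### 3.2 Expressiveness and Evaluation Complexity

The following is our main theorem. Its proof occupies Sections 4 to 6.

THEOREM 3.3. *Given $\tau$, $k$, and an MSO formula $\varphi(x)$, one can compute a bounded marking automaton that computes the query $\varphi$ on $\mathcal L_k$ and selects nothing on all other linked structures. The bound on the number of visits depends only on $\tau$ and $k$.*

The other relationships among the three formalisms are elementary.

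PROPOSITION 3.4. *On a linked structure, a run of a program $\mathcal P$ can be computed in time $O(|\mathcal P|\cdot|\mathrm{dom}|)$. If $\mathcal P$ is confluent on a class of linked structures, its query is MSO-definable on that class.*

PROOF. An instance of a rule is determined by the value of its head variable, so the ground program has size $O(|\mathcal P|\cdot|\mathrm{dom}|)$. As for Horn clauses [Dowling and Gallier 1984], put an instance on a queue once all its positive atoms hold. When it is taken off the queue, fire it if it is applicable. If it is not, it never will be.

For the second claim, guess a set $F$ of intensional facts. For each fact, guess a rule instance deriving it whose extensional literals are true and whose positive intensional atoms lie in $F$. Require each fact to come after these positive atoms, and before every other fact of $F$ that its instance negates. Then $F$ is the outcome of a run iff, for some such guess, the requirements are acyclic and no instance is applicable to $F$. Facts are pairs of a predicate and a vertex, so this can be expressed in MSO. □

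PROPOSITION 3.5. *Each bounded marking automaton can be translated into a program that is confluent, and computes the same query, on all linked structures.*

PROOF. A *history* is a type followed by at most $B$ pairs $(\rho,q)$, which give the direction and state of the successive arrivals at a vertex. The start counts as an arrival with a dummy direction. A history determines what the automaton does at each of these visits.

The predicate $H_w(x)$ will mean that $w$ is a prefix of the history of $x$. Let $\mathrm{exact}_w(x)$ be the conjunction of the literals describing the type in $w$, the atom $H_w(x)$ (omitted if $w$ has no pair), and $\neg H_{w'}(x)$ for each extension $w'$ of $w$ by one pair. Start rules derive the first history of the root. We add
$$H_{w(\rho,q)}(y)\leftarrow \rho(x,y),\ \mathrm{exact}_u(x),\ \mathrm{exact}_w(y).$$
whenever the last visit in $u$ departs in direction $\rho$ and state $q$, and $u$ has more departures by $\rho$ than $w$ has arrivals by $\rho$.

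By induction, departures and arrivals balance along every fact and direction, except for the automaton's next move. So the only applicable instance of these rules is the one that makes this move. Finally, we add $\mathrm{query}(x)\leftarrow H_w(x)$ for each $w$ whose last visit selects. □

Together with Theorem 3.3, the two propositions give the characterization.

THEOREM 3.6. *For every $k$ and every unary query on $\mathcal L_k$, the following are equivalent: (1) it is MSO-definable; (2) it is computed by a bounded marking automaton; (3) it is defined by a monadic datalog$^\neg$ program that is confluent on $\mathcal L_k$.*

## 4. A DECOMPOSITION ALONG THE DOCUMENT ORDER

Fix a structure in $\mathcal L_k$. From now on, a quantity is *bounded* if it is at most a constant computable from $\tau$ and $k$.

Let $x_1,\dots,x_n$ be the vertices in the order in which a depth-first search from the root discovers them, trying the directions in a fixed order. We call this the *document order*. A marking automaton can perform the search with a bounded number of visits per vertex. Intervals always refer to this order.

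LEMMA 4.1. *For $X\subseteq V$, there are at most $2\delta(X)$ indices $t$ such that exactly one of $x_t,x_{t+1}$ lies in $X$. If $X\ne V$, then $X$ consists of at most $2\delta(X)$ maximal intervals.*

PROOF. The tour around the search tree passes through $x_1,\dots,x_n$ in order and uses each edge at most twice. This gives the first claim. It follows that $X$ has at most $\delta(X)+1$ maximal intervals, and $\delta(X)\ge1$ if $\emptyset\ne X\ne V$. □

DEFINITION 4.2. A *split* of $X\subseteq V$ is a partition $X=A\cup B$ with $\delta(A)<\delta(X)$ and $\delta(B)<\delta(X)$. A nonempty set without a split is *well-linked*. □

Both sides of a split are nonempty. Singletons and $V$ are well-linked. The next lemma is the edge-cut form of facts used by Korhonen [2025]. Put $d=3\Delta(k+1)$.

LEMMA 4.3. *(1) A well-linked set $X$ induces a connected subgraph, and $\delta(X)\le d$.*

*(2) If a disjoint union of well-linked sets has a split, then it has one that cuts none of these sets.*

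*(3) Let $X$ be the disjoint union of $r$ well-linked sets, no two or more of which have a well-linked union. Then $r\le2^{\delta(X)}$.*

PROOF. (1) Suppose $X$ falls into two nonempty parts with no edge between them. Their boundary sizes are positive and sum to $\delta(X)$, so they form a split.

For the bound, weight each vertex of $X$ by its number of edges in $\partial X$, and apply Proposition 2.3(1) to $G[X]$. Both $\delta(A)$ and $\delta(B\cup S)$ are at most $\frac23\delta(X)+\Delta(k+1)$. This is a split if $\delta(X)>d$.

(2) Let the split $(A,B)$ cut one of the sets, $Y$. As $Y$ is well-linked, we may assume $\delta(A\cap Y)\ge\delta(Y)$. Since $Y\setminus B=A\cap Y$, the inequalities of Section 2 give $\delta(A\cup Y)\le\delta(A)$ and $\delta(B\setminus Y)\le\delta(B)$. So $(A\cup Y,B\setminus Y)$ is a split that cuts fewer sets.

(3) Use induction on $\delta(X)$. If $r\ge2$, take a split as in (2). Each side contains at most $2^{\delta(X)-1}$ of the sets. □

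We now define partitions $\mathcal C_t$ of $\{x_1,\dots,x_t\}$, beginning with $\mathcal C_0=\emptyset$. Consider the well-linked sets that are unions of $\{x_t\}$ and zero or more members of $\mathcal C_{t-1}$. Let $C_t$ be any inclusion-maximal one. We obtain $\mathcal C_t$ from $\mathcal C_{t-1}$ by removing the members contained in $C_t$ and adding $C_t$. Put $s=2^{d+\Delta}+1$.

LEMMA 4.4. *A union $X$ of members of $\mathcal C_t$ has at most $2^{\delta(X)}$ members. Each well-linked set considered in step $t$ has at most $s$ parts, counting $\{x_t\}$. Finally, $C_n=V$.*

PROOF. No union of two or more members of $\mathcal C_t$ is well-linked. For unions containing $C_t$ this follows from maximality, and for the others by induction. Lemma 4.3(3) gives the first claim. If $X\ni x_t$ is well-linked, then $\delta(X\setminus\{x_t\})\le d+\Delta$, which gives the second. The third holds because $V$ is well-linked. □

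The singletons and the sets $C_t$ are called *clusters*. Under inclusion they form the *cluster tree*. Clusters with at least two vertices are *inner*. The children of an inner cluster $C_t$ are $\{x_t\}$ and the members of $\mathcal C_{t-1}$ that it contains. The *seat* of a cluster is its last vertex, so the seat of $C_t$ is $x_t$.

## 5. FINDING THE CLUSTERS

In this section we pretend that a cluster, once found, can be contracted to a single node. Section 6 removes this assumption.

At any time, $V$ is partitioned into *cells*. Initially each vertex is a *blank* cell. In a *round*, some cells are *replaced* by a new cell, their union. Step $t$ has one or two rounds. The *opening round* replaces the blank cell $\{x_t\}$ by a new, non-blank cell with the same vertex. If $C_t\ne\{x_t\}$, a *merging round* then replaces the children of $C_t$ by $C_t$. A cell is *younger* than another if it was created in a later round. Blank cells are the oldest.

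An edge is *alive* while its ends are in different cells. The at most $d$ edges leaving a cell are numbered, and the numbers are its *ports*. The head can *cross* a live edge, and then learns the port by which it arrives. Between steps it moves from $x_t$ to $x_{t+1}$ by the depth-first search, which we account for separately.

PROPOSITION 5.1. *A sequence $C_1,\dots,C_n$ as in Section 4 can be found deterministically, with bounded memory in the control and in each cell, so that each edge is crossed a bounded number of times.*

By Lemma 4.4, it suffices in step $t$ to know the cells within distance $s$ of $x_t$. We cannot simply explore them, because one edge may stay on the boundary of a growing cell for arbitrarily many steps. We therefore keep what has been seen in caches, and invalidate an entry when a cell it describes is replaced. The delicate point is to recognize, without names, when two cached paths lead to the same cell.

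### 5.1 Tables

Let $\ell=2s$. In this section, a *path* is a walk $y_0,e_1,y_1,\dots,e_j,y_j$ through distinct cells, where $1\le j\le\ell$ and only $y_j$ may be blank. Its *address* is its sequence of exit ports. Its *tail* is the part starting at $y_1$. A *cycle* is defined like a path, except that $y_j=y_0$, $j\ge2$, and the edges are required to be distinct.

Each cell has a *record*, which says whether the cell is blank and how many ports it has. The record of a non-blank cell also lists the cycles starting at it *in the round of its creation*, as sequences of exit and entry ports. Records are never updated.

Each cell $y_0$ also has a *table*, with *entries* for some of the paths starting at $y_0$, indexed by address. An entry contains

—the entry ports and records of $y_1,\dots,y_j$;

—for each $0\le i\le j$, an *age bit*, set iff $y_i$ is younger than all of $y_{i+1},\dots,y_j$;

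—possibly some *notes* of the form "port $p$ of $y_j$ leads to port $p'$ of $y_0$", each of which describes a cycle.

For each entry, the cell $y_1$ holds a *subscription*, consisting of its port for $e_1$ and the (possibly empty) address of the tail. All these data have bounded size. After every round, the following will hold.

(I1) All entries and notes describe existing paths and cycles correctly, and the subscriptions correspond exactly to the entries.

(I2) If a path of length at least two has an entry, so does its tail.

(I3) Each path whose first cell is its youngest has an entry.

### 5.2 A Round

Suppose a set $\mathcal R$ of cells is replaced by a new cell $c$. The head moves among the members of $\mathcal R$ along edges that die in this round, using each a bounded number of times. The round has three stages.

*Invalidation.* Cancel every subscription held in $\mathcal R$. To cancel a subscription, remove it, cross its edge, delete the corresponding entry with its notes, recursively cancel the subscriptions to that entry's address, and cross back. The recursion has depth at most $\ell$. By (I2), exactly those entries are deleted whose paths meet $\mathcal R$ after their first cell.

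*Inheritance.* The entries that remain in members of $\mathcal R$ describe paths that leave $\mathcal R$ at once and do not return. Move them, with their notes, to the table of $c$. Rename the ports that now belong to $c$, and set the first age bit. Now (I1) and (I2) hold, and $c$ occurs in entries only as the first cell.

*Survey.* Mark $c$ temporarily. For $j=1,\dots,\ell$, consider each path $P$ through cells $c=y_0,\dots,y_{j-1}$ that ends in a non-blank cell. For $j=1$, take the trivial walk at $c$. For each port $p$ of $y_{j-1}$, other than the one by which $P$ arrives, we find out where its edge $f$ leads.

(a) For each $1\le i<j-1$, test whether $f$ leads to $y_i$. This needs no movement. Let $m\ge i$ be the least index whose age bit is set in the entry for $P$. Then $y_m$ is the youngest of $y_i,\dots,y_{j-1}$, so all these cells existed when its record was written. Hence $f$ leads to $y_i$ iff this record lists a cycle of length $j-i$ that has the ports of $P$ from $y_m$ to $y_{j-1}$, then leaves by $p$, and then has the ports of $P$ from $y_i$ to $y_m$. For the "if" direction, follow the first part forward and the last part backward from $y_m$.

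(b) If (a) finds nothing and the entry for $P$ has a note for $p$, then $f$ leads to $c$.

(c) Otherwise, $P$ extended by $f$ is a path or a cycle. Call the procedure *Read* at $c$ with its address. We refer to such a call as a *probe*.

*Read*, called at a cell $y$, returns the entry for the given address if $y$ has one. If not, it crosses the first edge. If it arrives at $c$, the answer is "closed", together with the entry port. Otherwise it obtains the entry port and the record, and calls *Read* with the rest of the address, if any. It then crosses back. An answer "closed" is passed on without storing an entry. In the remaining case, it stores and returns a new entry at $y$, without notes, having left the subscription on the other side. The first age bit is set iff $y=c$. This is correct, because by (I3) a cell $y\ne c$ without an entry is not the youngest on its path.

If a probe follows a cycle, none of the addresses it looks up has an entry, since they all lead to $c$. So the head comes round to $c$ and the answer is "closed". We record this as a note in the entry for $P$. If a probe follows a path, the path has an entry afterward. In particular, the entries needed in (a) are available.

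At the end of the survey all cycles starting at $c$ are known, and the record of $c$ is written. (I1) and (I2) still hold. (I3) holds for paths from $c$ by the survey, and for paths avoiding $c$ because their entries were not deleted.

*Choosing $C_t$.* After the survey of an opening round, the control can follow any walk from $c$ of length at most $\ell$ through non-blank cells, without moving the head. It maintains the path obtained by erasing loops, and the survey tells it how each further edge extends or shortens this path.

Two such walks $P,Q$ of length at most $s$ end in the same cell iff $Q$ can be continued by the reversed port sequence of $P$, with matching exit and entry ports, so as to end in $c$. Thus the control knows the cells reachable in fewer than $s$ steps through non-blank cells, their numbers of ports, and the edges among them. This determines $\delta$ for all their unions. By Lemmas 4.3 and 4.4, it can choose $C_t$.

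### 5.3 Counting the Crossings

Fix an edge $e$. While $e$ is alive, call a cell or edge *near* $e$ if it lies on a walk between cells that has length at most $\ell$ and contains $e$. Let $b$ be a bound on the number of cells and edges near $e$ at any one time. For a round $r$ of step $t$, write $x(r)=x_t$. This vertex belongs to the cell created in round $r$.

An *episode* is a triple $(r,r',W)$, where $r<r'$ are rounds and $W$ is a path containing $e$ that exists at the end of round $r$. We require that $W$ start at the cell created in round $r$, and that its last cell be contained in the cell created in round $r'$.

LEMMA 5.2. *A sequence of episodes with $r_1<r_1'\le r_2<r_2'\le\cdots$ has bounded length.*

PROOF. For a set $S\ni e$ of edges, let $n(S)$ be the number of episodes in the sequence whose paths contain $S$. Suppose $n(S)>0$, and let the last of them begin in round $r^*$. Consider the cells at the end of that round. The edges of $S$ lie on a path, so they are alive and form a forest on these cells.

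Let $(r,r',W)$ be an earlier episode whose path contains $S$. Then $r'\le r^*$. The edges of $W$ that are still alive form a walk that contains $e$ and repeats no edge. It leads from the cell containing $x(r)$ to the cell containing $x(r')$.

If these two cells differ, the document order leaves a cell near $e$ somewhere between $x(r)$ and $x(r')$. For different episodes, these stretches of the order share at most an endpoint. By Lemma 4.1, there are at most $2db$ such episodes.

If the two cells coincide, the walk is closed, so it does not lie within the forest $S$. Hence $W$ contains an edge $f\notin S$ that is near $e$ in round $r^*$. Altogether,
$$n(S)\le 1+2db+b\cdot\max_{f\notin S}n(S\cup\{f\}).$$
Since $n(S)=0$ for $|S|>\ell$, the number $n(\{e\})$ is bounded. □

PROOF OF PROPOSITION 5.1. An *item* is an entry whose path begins with $e$, or a note whose cycle contains $e$. An item keeps its identity when it is inherited. Apart from the moves within $\mathcal R$ in the round in which it dies, $e$ is crossed twice for each creation of an item and at most twice for each deletion. It remains to bound the number of items ever created.

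An item created in round $r$ and deleted in round $r'$ yields an episode $(r,r',W)$. First, $r<r'$, because invalidation precedes the survey. An entry is created by a probe along a path from the new cell through $e$, and it is deleted when a cell of this path beyond $e$ is replaced. Let $W$ be the path up to that cell. A note is created by a probe along a cycle, and it is deleted when a cell of the cycle other than the first is replaced. Of the two arcs from the first cell to that cell, let $W$ be the one containing $e$.

Items are held in tables of cells near $e$, so at most a bounded number $M$ of them exist at any time. The intervals $[r,r')$ can therefore be partitioned into $M$ families of pairwise disjoint intervals. Lemma 5.2 bounds the size of each family, and at most $M$ items are never deleted. □

## 6. STORING THE CLUSTER TREE

The memory of a cluster is kept at its seat. When an inner cluster $v$ is formed, we join its seat to the seat of each child by a simple path in $G[v]$, called a *cable*. The cable to the child $\{\mathrm{seat}(v)\}$ is trivial.

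Suppose each edge lies on at most $N$ cables. Then the cables can be stored in marks: each edge has $N$ slots, and each vertex records which slots continue one another. So we must choose the cables with bounded congestion, as the clusters appear and by finite-state means.

### 6.1 The Routing Rule

The *terminals* of a cluster $u$ are its seat and the ends in $u$ of the edges in $\partial u$. There are at most $d+1$ of them. For an inner cluster $v$, let $E_v$ be the set of edges joining different children. Each edge belongs to exactly one $E_v$, and each terminal of $v$ is a terminal of a child.

A *request* at $v$ is a nonempty set of pairs of distinct vertices, all of them terminals of children of $v$. It asks that each pair be connected within $G[v]$. For each nontrivial cable to a child $u$, the cluster $v$ *issues* the request consisting of the single pair $\{\mathrm{seat}(v),\mathrm{seat}(u)\}$. All other requests are passed down from the parent.

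For inner clusters $D\subseteq v$, let
$$G_v^D=G[v]-E(D).$$
A request at $v$ *spares* $D$ if each of its pairs is connected in $G_v^D$. No request at $D$ spares $D$.

Let $D$ be contained in the child $u$ of $v$. We call $v$ *critical* for $D$ if two components of $G_u^D$ lie in one component of $G_v^D$. The *profile* of $D$ at $v$ consists of $u$ and the partition of the terminals of $u$ by the components of $G_u^D$. There are at most $J=s(d+1)^{d+1}$ profiles at $v$.

The other children of $v$ are connected. Hence the profile and $E_v$ determine which terminals of children are connected in $G_v^D$, and by which sequences of edges from $E_v$. In particular, they determine whether $v$ is critical for $D$ and which requests spare $D$.

A request at $v$ is *served* as follows.

(1) Call a profile *eligible* if it belongs to some $D$ that the request spares and for which $v$ is critical. If there is an eligible profile, choose one that has so far been chosen least often at $v$, and let $H=G_v^{D'}$ for some $D'$ with this profile. Otherwise let $H=G[v]$.

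(2) For each pair of the request, take a walk in $H$ that connects it and uses edges of $E_v$ as few times as possible. Flag the edges of $E_v$ on these walks.

(3) These edges cut the walks into pieces, each within one child and ending in terminals of that child. For each child, collect the pairs of ends of its pieces, omitting those whose two ends coincide. If any pairs remain, serve them as one request at that child.

Only the sequences of edges from $E_v$ need to be computed, and for this the profile suffices. By induction on the tree, the flagged edges connect each pair of the request, and each flagged edge is connected to some pair by flagged edges. For an issued request, the flagged subgraph is therefore connected, and we take a simple path in it as the cable.

PROPOSITION 6.1. *The total number of requests served at any one cluster is bounded by a constant $N$. Consequently, each edge is flagged for at most $N$ cables.*

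### 6.2 Bounding the Congestion

We need two lemmas. The first says that a detour made for one cluster does no harm to another, unless $v$ is critical for that one too. The second says that few cables are forced through any given cluster.

LEMMA 6.2. *Let a request at $v$ spare an inner cluster $D$ contained in the child $u$. Suppose that the profile of $D$ is chosen in step (1), or that $v$ is not critical for $D$. Then the request passed to $u$, if there is one, spares $D$.*

PROOF. In the first case, the pieces within $u$ lie in $G_u^{D'}$, which connects the same terminals as $G_u^D$.

Suppose now that $v$ is not critical for $D$. Consider a pair of the request and its walk, and let $Z$ be the component of $G_v^D$ containing the pair. The set $Z\cap u$ is connected in $G_u^D$. So it suffices to show that all edges of $E_v$ on the walk lie within $Z$. Clusters are nested or disjoint, which leaves three cases.

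If no $D'$ was chosen, or if $D'\cap D=\emptyset$, then $H$ contains the connected graph $G[D]$. By minimality, the walk uses no edge of $E_v$ between its first and last visits to $D$. The rest of the walk, or all of it if it misses $D$, avoids $E(D)$ and so lies in $Z$.

If $D\subseteq D'$, then $H$ is a subgraph of $G_v^D$, and the whole walk lies in $Z$.

The case $D'\subsetneq D$ cannot occur. To see this, take a walk in $G_v^{D'}$ between two vertices of $u$. Each maximal part of it outside $E(u)$ lies in $G_v^D$ and has both ends in $u$. As $v$ is not critical for $D$, this part can be replaced by a walk in $G_u^D$, which is a subgraph of $G_u^{D'}$. So $v$ is not critical for $D'$, contrary to step (1). □

LEMMA 6.3. *Let $D$ be an inner cluster and let $D=v_0\subset v_1\subset\dots\subset v_m=V$ be its path to the root of the cluster tree. Fewer than $d$ of the clusters $v_1,\dots,v_m$ are critical for $D$. Of the requests that $v_1,\dots,v_m$ issue, at most $K=ds+4d^2(4^d+1)$ fail to spare $D$.*

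PROOF. Each component of $G_{v_h}^D$ meets $D$, since $G[v_h]$ is connected. A vertex of $D$ without an edge in $\partial D$ stays isolated. The other components number at most $d$, and their number never grows with $h$. It drops at each critical cluster. This proves the first claim.

The critical clusters issue at most $ds$ requests. The others form at most $d$ maximal runs $v_{a+1},\dots,v_{a'}$. Fix one such run, and color the vertices of $v_{a'}$ by the components of $G_{v_{a'}}^D$. No components merge along the run. So for $a\le h\le a'$, two vertices of $v_h$ are connected in $G_{v_h}^D$ iff they have the same color. Also, all edges between different colors belong to $E(D)$.

For a color class $Z$, each edge leaving $Z\setminus v_a$ thus lies in $\partial v_a\cup\partial v_{a'}$, and
$$\sum_Z\delta(Z\setminus v_a)\le2d.$$
By Lemma 4.1, the sets $Z\setminus v_a$ consist of at most $4d$ maximal intervals in total. These contain the seats of all clusters in the run.

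Fix one such interval $I$, with color $Z$ and first vertex $x_\alpha$. Seats increase along the run, so the clusters of the run whose seats lie in $I$ are consecutive, say $v_{i+1},\dots,v_j$. A request issued by one of them, $v_h$, for a child $u$ fails to spare $D$ only if $\mathrm{seat}(u)\notin Z$. For $u=v_{h-1}$, this is possible only when $h=i+1$.

Any other such child $u$ is connected and disjoint from $D$, so it has a single color, different from $Z$. Its seat precedes that of $v_h$ and is not in $I$. Hence $u$ was formed before step $\alpha$ and absorbed in step $\alpha$ or later, that is, $u\in\mathcal C_{\alpha-1}$. The union of all these children, over $i<h\le j$, is
$$U=(v_j\setminus v_i)\setminus Z.$$
Each edge leaving $U$ lies in $\partial v_i\cup\partial v_j$, so $\delta(U)\le2d$. By Lemma 4.4, there are at most $4^d$ such children. Each interval thus accounts for at most $4^d+1$ requests, and the bound $K$ follows. □

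PROOF OF PROPOSITION 6.1. Put $N=J^d(K+d+s)$. We use induction from the root of the cluster tree downward. Take $D=v_0\subset\dots\subset v_m$ as in Lemma 6.3, and assume that $v_j$ serves $n_j\le N$ requests for each $j\ge1$.

Among the requests at $v_j$ that do not spare $D$, let $a_j$ be the number passed down from the parent and $k_j$ the number issued by $v_j$. Then $a_m=0$ and $\sum_{j\ge1}k_j\le K$. Moreover, $a_0$ counts all requests passed to $D$. Write $g_j=N-a_j$.

If $v_j$ is not critical for $D$, Lemma 6.2 gives $a_{j-1}\le a_j+k_j$, that is,
$$g_{j-1}\ge g_j-k_j.$$

If $v_j$ is critical for $D$, the profile of $D$ is eligible for $n_j-a_j-k_j$ requests. Suppose it is chosen $\sigma$ times in all. Whenever it is eligible, the profile that is chosen has been chosen at most $\sigma$ times before. Hence $n_j-a_j-k_j\le J(\sigma+1)$. By Lemma 6.2,
$$a_{j-1}\le n_j-\sigma\le n_j-\frac{n_j-a_j-k_j}{J}+1\le N-\frac{N-a_j-k_j}{J}+1,$$
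and so
$$g_{j-1}\ge g_j/J-k_j-1.$$

We have $g_m=N$, and the second case occurs fewer than $d$ times. Therefore $g_0\ge N/J^d-K-d=s$. At most $N-s$ requests are passed to $D$, and $D$ issues at most $s$. Finally, an edge of $E_D$ is flagged only when a request is served at $D$. □

### 6.3 The Automaton

PROOF OF THEOREM 3.3. A preliminary depth-first search records the facts $R_i(x,x)$ and numbers the ports of each vertex. The automaton then carries out the procedure of Section 5.

*Data.* Each vertex is the seat of at most two clusters. At the seat of a cluster $v$ we keep its memory as a cell and its *summary*, which consists of

—a numbered list of its terminals, indicating the seat and the terminal of each port;

—for a singleton, its type, its loops, and the directions of its ports;

—for an inner cluster, the terminal lists of its children, how their terminals and ports correspond to those of $v$, and which of their ports are joined by $E_v$;

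—the profiles that occur at $v$, each with a counter up to $N$, and the partitions of the terminals of $v$ induced by the graphs $G_v^D$.

A summary has bounded size and can be computed from $E_v$ and the summaries of the children.

*Operations.* To cross a live edge $f$, the head descends along cables to the end of $f$ in the current cell. It moves along $f$, and ascends along cables until it reaches a cluster that has no parent yet. The summaries translate port numbers on the way.

In a merging round, the cables of the new cluster $v$ are laid after the inheritance stage and before the survey. Until all of them exist, the head moves among the children of $v$ by crossing edges of $E_v$, each a bounded number of times. Below the children, it serves requests by a recursion along the existing cables. The current request and its progress are kept at each seat. To flag an edge, the head descends to one of its ends and returns.

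Once an issued request has been served, a depth-first search of the flagged subgraph finds the seat of the child, which has been marked beforehand. The path in the search tree is entered into free slots. A further traversal erases the flags and temporary marks.

*Visits.* Consider the cable between a cluster $u$ and its parent. It is traversed at most twice for each crossing of an edge in $\partial u$, for each flagging of such an edge, and for each request passed to $u$. By Propositions 5.1 and 6.1, this is a bounded number of traversals. Each edge of $G$ lies on at most $N$ cables and in at most $N$ flagged subgraphs. Its only other uses are its own crossings and the global depth-first searches. So every edge is used, and every vertex visited, a bounded number of times.

*Evaluation.* The cluster tree, labeled with the summaries, is a tree of rank at most $s$ over a finite alphabet. Its leaves are the vertices. The relations $R_i$ are MSO-definable in it: a loop is recorded at its leaf, and any other fact is found by following ports upward from two leaves until they are joined.

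Let $\psi(x)$ be the conjunction of $\varphi(x)$ and the sentence of Proposition 2.3(3). Translate $\psi$ to the cluster tree and apply Proposition 2.4. One traversal of the tree computes, bottom-up, the state of the tree automaton on each unannotated subtree. A second computes, top-down, the set of states at each cluster that would lead to acceptance. A leaf is selected iff its state when annotated belongs to this set. Each traversal uses each cable twice, whatever $\varphi$ is.

*Other inputs.* On an arbitrary linked structure, let the automaton choose $C_t$ only among well-linked sets with at most $s$ parts and at most $d$ boundary edges. Let it count visits during the construction. It halts without selecting anything if a count exceeds the bound established for $\mathcal L_k$, if a counter or the slots overflow, or if $C_n\ne V$.

Treewidth was used only to obtain the size and counting bounds. The tables and cables are correct without it. So if the construction finishes, it has stored a correct cluster tree, and $\psi$ is evaluated correctly with boundedly many further visits. Outside $\mathcal L_k$, $\psi$ selects nothing. □

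COROLLARY 6.4. *Fix $k$, a degree bound, and an MSO formula $\varphi(X_1,\dots,X_r)$, $r\ge0$. Consider connected, anonymous, port-numbered networks with one initiator that obey the degree bound and have treewidth at most $k$. There is a deterministic asynchronous protocol that decides whether $\varphi$ has a satisfying assignment and, if so, lets each node learn its part of one. It uses $O(1)$ bits of memory per node and sends $O(1)$ bits over each link in total.*

PROOF. Construct the cluster tree as above. Compute bottom-up the sets of states reachable under some annotation, and choose an accepting run top-down. The network simulates the marking automaton by storing the marks and passing the state as a token. □

## 7. LIMITS OF THE CORRESPONDENCE

On trees, programs need no negation. This changes on linked structures, even if rules may have arbitrary bodies. We use the edge-switching argument of Fagin et al. [1995].

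PROPOSITION 7.1. *There is an MSO query that no negation-free monadic datalog program defines on $\mathcal L_4$.*

PROOF. Take binary symbols $R,S$. The query selects the root iff some vertex cannot be reached from it along $R$. Suppose it is defined by a program with at most $r$ variables per rule.

Let $L=4r+10$. Consider the structure on $\{0,\dots,hL\}$ with root $0$, successor relation $R$, and $S=\{(iL,(i+1)L)\mid 0\le i<h\}$. It has treewidth two. Label its vertices by the least fixpoint of the program. The root is not selected.

Put $a_i=iL+L/2$. For large $h$, there are $i<j$ such that $a_i-r,\dots,a_i+r+1$ carry the same labels as $a_j-r,\dots,a_j+r+1$. Replace $R(a_i,a_i+1)$ and $R(a_j,a_j+1)$ by $R(a_i,a_j+1)$ and $R(a_j,a_i+1)$. The new structure is linked. Its treewidth is at most four, since deleting $a_i$ and $a_j$ leaves a subgraph of the old graph.

The labeled ball of radius $r$ around each vertex is unchanged up to isomorphism. So any match of a rule body in the new structure gives, component by component, a match in the old one with the same value of the head variable. The labeling is thus still closed under the rules, and the root is still not selected. But $a_i+1,\dots,a_j$ now form an $R$-cycle that cannot be reached from the root. □

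THEOREM 7.2. *There is an MSO query with the following property. If $\mathcal G$ is a subgraph-closed class of unbounded treewidth, then neither a bounded marking automaton nor a confluent program computes the query on the linked structures whose graphs are in $\mathcal G$.*

PROOF. By Proposition 3.5 it suffices to consider programs. By Proposition 2.3(2), for each $h$ the class $\mathcal G$ contains a union of $h$ rows and $2h$ columns of a subdivided wall. By skipping columns of a larger wall, we can arrange that one edge of each row, with both ends outside the chosen columns, separates the left $h$ columns from the right $h$ columns.

The graph has degree at most three, so its edges can be oriented and divided among five injective partial functions. Put the root on the left. Unary predicates mark the left half, the odd and even rows, and the odd and even columns. Rows and columns are then MSO-definable as connected components. One more predicate writes a bit on each intersection of a row and a column, so that each column carries a word in $\{0,1\}^h$. The query selects the root iff every word on the left also occurs on the right.

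For $h$-element sets $X,Y\subseteq\{0,1\}^h$, let $A(X,Y)$ carry $X$ on the left and $Y$ on the right, in lexicographic order. Suppose a confluent program computes the query. For each $X$, fix a run on $A(X,X)$, and record in order the facts it derives at the $2h$ ends of the separating edges. There are $2^{O(h\log h)}$ such records and $2^{\Omega(h^2)}$ sets. For large $h$, two sets $X\ne Y$ have the same record.

Interleave the steps of the run for $X$ on the left with those of the run for $Y$ on the right, respecting the common record. A rule instance only inspects two adjacent vertices, so the result is a complete run on $A(X,Y)$. It selects the root, although $X\not\subseteq Y$. □

## 8. SUMMARY AND CONCLUSIONS

On linked structures of bounded treewidth, a deterministic finite automaton can construct a decomposition of its own input, store it in the input, and evaluate any MSO query on it, with a bounded number of visits to each vertex. Thus the correspondence between MSO, automata, and monadic datalog with linear-time evaluation extends from trees to these structures, once programs may use negation. Among subgraph-closed classes, bounded treewidth is exactly the range in which this holds for all signatures.

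We have not tried to optimize the constants, and two questions remain open. The first is whether stratified negation suffices in Theorem 3.6. The second is whether Theorem 3.3 extends to graphs of bounded treewidth and unbounded degree that are given by adjacency lists in arbitrary order. Such a representation is a linked structure, but its own treewidth may be unbounded.
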